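# A Short Analysis of the Filter-Kruskal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Osipov, Sanders, and Singler that *Filter-Kruskal*, with random pivots and base cases of size $O(n)$, needs expected time $O(m+n\log n\log\frac mn)$ on every graph with random edge weights. The proof follows each edge only as far as its first filter. Exchanging two weights shows that the $j$-th lightest edge passes this filter with probability at most $n/(j-1)$. If the base cases are small, for instance of polylogarithmic size, the same exchange improves the bound to $O(m+n\log n)$.

## 1 Introduction

Kruskal's algorithm [6] finds a minimum spanning forest of a graph with $n$ nodes and $m$ edges by sorting all the edges, although it keeps fewer than $n$ of them. Brennan [1] saves part of this work by interleaving the algorithm with quicksort. *Filter-Kruskal*, due to Osipov, Sanders, and Singler [9], goes one step further. Once the edges up to a pivot have been processed, it discards the heavier edges whose ends are already connected. The main theorem of [9] bounds the expected running time by $O(m+n\log n\log\frac mn)$ for any graph whose edge weights are randomly permuted.

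The proof in [9] estimates, for every pair of edges, the probability that they are compared. It distinguishes the positions of a pivot relative to the pair, uses Chan's sampling lemma [2] to estimate the chance that both edges pass a filter, and evaluates the resulting multiple sums.

Our proof looks at single edges. When the $j$-th lightest edge is first filtered, it is tested against the $k$ lightest edges, and all $k<j$ are equally likely. By symmetry, it passes with the probability that the $(k+1)$-st lightest edge belongs to the minimum spanning forest. These probabilities add up to less than $n$, so their average is at most $n/(j-1)$. Hence only $O(n\log\frac mn)$ edges are expected to pass even one filter, and we can afford to treat them as if they were fully sorted.

Section 3.1 gives the complete proof, including the cost of union-find, without relying on any result of [9] or [2]. Section 3.2 is a supplement. Experiments in [9] suggest the bound $O(m+n\log n)$ for random graphs with random weights. We prove it for all graphs with random weights, provided that the base cases have at most $n^{O(1/\log\log n)}$ edges.

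**More Related Work.** Sanders and Schimek [10] study a parallel variant and take its sequential time bound from [9]. To count base cases, they separate the leftmost path of the recursion from the calls attached to it, as we do. Their argument enforces balanced pivots and uses the sampling lemma of Karger, Klein, and Tarjan [5] together with a Chernoff bound. The uniform distribution of the first relevant pivot is already used in [9].

The symmetry in Lemma 3.2 is familiar from backwards analysis [2, 3]. The lemma is essentially a truncated form of an identity that Lavee and Linial [7] use to find the expected time until the first edge of a random ordering lies on a cycle. Averaging over a prefix of random length is also the device by which Helmbold and Warmuth [4] turn mistake bounds into error bounds for learning algorithms. Lemma 3.1 consists of textbook arguments (see, e.g., [8]). Our contribution is the observation that the random pivot supplies such an average, which makes both the sampling lemma and the analysis of pairs unnecessary.

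## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m\ge2$ edges, not necessarily connected. As in [9], *random edge weights* are $m$ arbitrary distinct values, assigned to the edges by a uniformly random permutation. We write $\log x$ for $\max(1,\log_2x)$, so that the bounds also make sense for very sparse graphs. Since $m\le n^2$, we have $\log m=O(\log n)$.

The algorithms maintain a forest $T$, initially empty, and a union-find structure $P$ whose classes are the components of $(V,T)$. It uses union by rank and path compression. The procedure *Kruskal*$(A,T,P)$ sorts an edge set $A$ in time $O(|A|\log|A|)$ and scans it from light to heavy. Whenever an edge connects two different classes, it is added to $T$ and the classes are joined.

## 3 The Algorithm

Figure 1 restates the algorithm of [9]. The threshold may be any function with values between $1$ and $t$, where $t=O(n)$. (The lower limit is needed for termination.)

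```
Procedure filterKruskal(A, T, P)
  if |A| ≤ kruskalThreshold(n, |A|, |T|) then     // base call
    Kruskal(A, T, P)
  else                                            // splitting call
    choose a pivot p uniformly at random from A
    L := the edges of A that are no heavier than p
    filterKruskal(L, T, P)                        // light child
    B := the edges of A \ L with ends in different classes of P
    filterKruskal(B, T, P)                        // heavy child
```

*Figure 1: Filter-Kruskal. The initial call has $A=E$. The size of a call is $|A|$.*

The filter that forms $B$ removes only edges that *Kruskal* would reject. By induction, every call therefore changes $T$ and the classes of $P$ exactly as *Kruskal*$(A,T,P)$ would. In particular, its effect on the classes is to join the ends of all edges in $A$.

### 3.1 Analysis for Random Edge Weights

Let an edge *pay* $1$ to each splitting call that contains it and $\log t$ to a base call that contains it. Let $C$ be the total payment. The first lemma is routine bookkeeping and does not need random weights.

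**Lemma 3.1.**

*(a) The running time is $O(C+n\log n)$.*

*(b) Fix the weights, a call, and an edge in this call. The expected payment of the edge to the call and its descendants is $O(\log n)$.*

*Proof.* (a) If union-find operations count as single steps, a splitting call of size $s$ takes $O(s)$ steps, including the invocation of its children. A base call of size $s$ takes $O(s\log t)$ steps. The remaining cost is $O(n)$ for initialization and $O(1)$ for each parent pointer changed by path compression. Such a change strictly increases the rank of a node's parent. This rank never decreases and is at most $\log n$, so there are at most $n\log n$ changes.

(b) A splitting call of size $s\ge2$ is *balanced* if $s/4\le|L|\le3s/4$. Whatever happened before, this has probability at least $\lfloor s/2\rfloor/s\ge1/3$, and then both children have size at most $3s/4$. The calls containing our edge form a chain of nonincreasing size, so at most $\log_{4/3}m$ of them are balanced. Hence the chain has at most $3\log_{4/3}m$ splitting calls in expectation. It has at most one base call. ∎

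Given a list of edges $e_1,e_2,\dots$ and indices $k<j$, we say that $e_j$ *survives* $k$ if its ends are not connected by the edges $e_1,\dots,e_k$.

**Lemma 3.2.** *Let $e_1,\dots,e_s$ be the edges of a multigraph in uniformly random order, and let $r$ be the number of edges in a largest forest of the multigraph. Then, for every $j\le s$,*
$$\sum_{k=1}^{j-1}\mathbb P[e_j\text{ survives }k]\le r .$$

*Proof.* Exchanging positions $k+1$ and $j$ preserves the distribution and the first $k$ edges. Thus
$$\mathbb P[e_j\text{ survives }k]=\mathbb P[e_{k+1}\text{ survives }k].$$
In any order, the edges $e_{k+1}$ that survive $k$ form a forest, since none of them closes a cycle with earlier edges. So there are at most $r$ of them, and the claim follows by taking expectations. ∎

**Theorem 3.1** (Osipov, Sanders, and Singler [9]). *For every graph with random edge weights and every threshold bounded by $t=O(n)$, Filter-Kruskal takes expected time $O(m+n\log n\log\frac mn)$.*

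*Proof.* List the edges as $e_1,\dots,e_m$ by increasing weight. This order is uniformly random. The *spine* consists of the initial call, its light child, the light child of that call, and so on. A spine call starts with $T=\emptyset$ and a prefix $e_1,\dots,e_s$, so whether it splits depends only on $s$. If it splits, its pivot is $e_k$ with $k$ uniform in $\{1,\dots,s\}$, and the next spine call has size $k$. The sequence of sizes along the spine is therefore independent of the order of the edges.

In such a split, we say that $e_{k+1},\dots,e_s$ *leave the spine at $k$*. An edge that leaves at $k$ enters the heavy child exactly if it survives $k$, and in that case we call it a *survivor*. Let $S$ be the number of survivors.

Fix $j\ge2$. A splitting spine call containing $e_j$ picks each of $e_1,\dots,e_{j-1}$ with the same probability. So the $j-1$ disjoint events "$e_j$ leaves at $k$" are equally likely, and each has probability at most $1/(j-1)$. They are determined by the sizes along the spine and hence independent of the order. Lemma 3.2 gives
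$$\mathbb P[e_j\text{ is a survivor}]\le\frac1{j-1}\sum_{k=1}^{j-1}\mathbb P[e_j\text{ survives }k]\le\frac n{j-1},$$
and consequently
$$\mathbb E[S]\le\sum_{i=1}^{m-1}\min\Bigl(1,\frac ni\Bigr)=O\Bigl(n\log\frac mn\Bigr).\tag{1}$$

It remains to add up the payments.

- A splitting spine call of size $s\ge2$ receives $s$, and $(s-1)/2\ge s/4$ edges are expected to leave the spine there. At most $m$ edges ever leave, so these calls together receive at most $4m$ in expectation.
- The base call at the end of the spine receives at most $t\log t=O(n\log n)$.
- All other calls contain only survivors. Fix the weights and the spine pivots. This determines the survivors, while the other pivots remain uniform. By Lemma 3.1(b), each survivor is expected to pay $O(\log n)$ to these calls.

Hence $\mathbb E[C]=O(m+n\log n+\mathbb E[S]\log n)$, and the theorem follows from (1) and Lemma 3.1(a). ∎

It matters that Lemma 3.2 bounds the whole sum. The sampling lemma of [2] bounds each term by $n/k$, and adding up those bounds would lose a factor of $\log\frac jn$.

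### 3.2 A Better Bound for Small Base Cases

We obtain more by applying Lemma 3.2 to every splitting call.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the expected running time is $O(m+n\log n+n\log t\log\frac mn)$. If $\log t=O(\log n/\log\log n)$, it is $O(m+n\log n)$.*

*Proof.* The base calls contain at most $t+S$ edges altogether. By (1), they receive $O(n\log t\log\frac mn)$ in expectation. Let $W$ be the total size of the splitting calls. For the first claim, it suffices by Lemma 3.1(a) to show that $\mathbb E[W]=O(m+n\log n)$.

The *instance* of a call consists of the set $A$, without weights, and the classes of $P$ at the start of the call. It determines $|T|$ and hence whether the call splits. For any fixed position in the recursion tree, given that a call occurs there with a given instance, the weight order of $A$ is uniformly random. This holds for the initial call. If it holds for a splitting call, condition also on the set $L$. Then the instances of both children are determined, and the orders within $L$ and within $A\setminus L$ are still uniform. So it holds for the children.

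Now condition on the instance of a splitting call of size $s$. Contract the classes of $P$ in $(V,A)$, and let $r$ be the size of a largest forest in the resulting multigraph. The call and its descendants add exactly $r$ edges to $T$. Thus $r=|A\cap F|$, where $F$ is the minimum spanning forest of $G$. By Lemma 3.2 for this multigraph, the expected size of the heavy child is
$$\frac1s\sum_{j=2}^{s}\sum_{k=1}^{j-1}\mathbb P[e_j\text{ survives }k]\le r .$$
The expected size of the light child is $(s+1)/2\le3s/4$.

Let $R$ be the sum of $|A\cap F|$ over all splitting calls. Every call except the initial one is a child of a splitting call, so summing over the positions in the recursion tree yields
$$\mathbb E[W]\le m+\tfrac34\,\mathbb E[W]+\mathbb E[R].$$
For fixed weights, $F$ is a fixed set of fewer than $n$ edges, and $R$ is at most their total payment. Lemma 3.1(b) therefore gives $\mathbb E[R]=O(n\log n)$. It also shows that $\mathbb E[W]$ is finite. Hence $\mathbb E[W]\le4m+4\,\mathbb E[R]=O(m+n\log n)$.

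For the second claim, put $d=m/n$. If $d\le\log^2n$, then $\log d=O(\log\log n)$, so $n\log t\log d=O(n\log n)$. Otherwise $\log t=O(\sqrt d)$, so $n\log t\log d=O(nd)=O(m)$. ∎

## 4 Conclusions

The time bound of [9] follows from one exchange of weights, one harmonic sum, and the fact that a forest has fewer than $n$ edges. Only the first filter that an edge meets has to be analyzed. Taking the later filters into account shows that, for random edge weights, all work except sorting in the base cases takes expected time $O(m+n\log n)$. For small thresholds this bounds the whole algorithm. For thresholds of order $n$, our overall bound remains that of [9].
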